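\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Nl}{\mathcal N^{\lim}}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Optimal complexity bounds for constrained optimization over a nonconvex set and the limits of constraint dissolving}
\author{Claude}
\date{Autonomous unpublished manuscript}

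\begin{document}
\maketitle

\begin{abstract}
We determine how many projections onto a nonconvex set $D$ are needed, in the worst case over all dimensions, to find an $\eps$-approximate Mordukhovich-stationary point of a smooth problem with constraints $G(x)\in C$ and $x\in D$. The answer is $\Theta(\eps^{-4})$ without a quantitative constraint qualification, $\Theta(\eps^{-3})$ under uniform nondegeneracy, and $\Theta(\eps^{-2})$ if the matrix field underlying the constraint dissolving method has a bounded Lipschitz constant. The lower bounds hold for a linear objective, one linear equation and a smooth two-dimensional surface $D$, even with exact global projections and complete local information on $D$. Thus nonconvex sets are strictly harder than convex ones, and under nondegeneracy alone no method improves on the quadratic penalty. We also prove that, for semialgebraic constraints and almost every right-hand side, a Lipschitz field and a Lipschitz smooth constraint dissolving mapping exist. This covers sets without the continuously differentiable projective mapping required by earlier constructions.
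\end{abstract}

\section{Introduction}

The subject of this paper is the cost of solving
\begin{equation}\label{eq:P}\tag{P}
\min_x\ f(x)\quad\text{s.t.}\quad G(x)\in C,\quad x\in D,
\end{equation}
with smooth $f$ and $G$, a closed convex set $C$, and a closed set $D$ that need not be convex. Sparsity, complementarity and rank constraints are typical choices of the \emph{geometric constraint} $x\in D$. Algorithms usually handle this constraint by projecting onto $D$.

The augmented Lagrangian method of \cite{JKMW} and the penalty decomposition method of \cite{KL} are of this type. A third approach is constraint dissolving, which composes $f$ with a mapping $\A$ so that a smooth penalty becomes exact. It was developed for manifolds in \cite{XLT}, for convex $D$ in \cite{XTWT}, and for nonconvex $D$ in \cite{JLSS}. Liu, Shen and Jia \cite{LSJ} treat the full problem \eqref{eq:P}. They build $\A$ from a continuously differentiable \emph{projective mapping} of $D$ and prove, under a nondegeneracy condition, that accumulation points are Mordukhovich (M-) stationary. In most of their experiments, dissolving needs fewer iterations than the other two methods. Their theory is asymptotic, and it leaves three questions. How many projections does \eqref{eq:P} require? When can dissolving reduce this number? For which sets does a constraint dissolving mapping exist?

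Several upper bounds are known. Penalty-type methods need $O(\eps^{-4})$ steps, or $O(\eps^{-3})$ under additional regularity \cite{SS,GG}. For convex $D$, under a condition implied by uniform nondegeneracy, $\widetilde O(\eps^{-5/2})$ projections suffice, and $\widetilde O(\eps^{-2})$ suffice if the number of constraints is fixed \cite{ZLLX}. For prox-regular sets, a recent analysis of ADMM gives $O(\eps^{-2})$ under graph subtransversality, with a constant that depends on the instance \cite{LYCM}. The lower bounds in \cite{CDHS,ZCZW,LLX} are of order $\eps^{-2}$, multiplied in the last two papers by the condition number of a linear constraint. We know of no lower bound that exploits the nonconvexity of $D$. The obstacle is that an exact projection solves a global nonconvex problem, so a single one could reveal a distant part of $D$.

As in \cite{LSJ}, we put $w=(x,s)$, $K=D\times C$ and $H(w)=G(x)-s$. This leads to
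\begin{equation}\label{eq:Ps}\tag{$P_s$}
\min_w\ f(w)\quad\text{s.t.}\quad H(w)=0,\quad w\in K.
\end{equation}
We allow any closed $K\subset\R^n$ and smooth $H:\R^n\to\R^m$ here, so \eqref{eq:Ps} is in turn an instance of \eqref{eq:P} with $C=\{0\}$. The quantity that governs its complexity is a right inverse $J(w)$ of $\nabla H(w)$ whose columns are orthogonal to the limiting normal cone of $K$. We call $J$ a \emph{dissolving field}. With stationarity tolerance $\eps$ and feasibility tolerance $\delta$, our results are as follows.

\begin{itemize}
\item \emph{Exact complexity.} Theorem~\ref{thm:main} gives the worst-case number of oracle calls, in the parameter ranges stated there:
\begin{center}
\begin{tabular}{lll}
\toprule
Hypothesis & Complexity & Case $\delta=\eps$\\
\midrule
none & $\Theta(\eps^{-2}\delta^{-2})$ & $\Theta(\eps^{-4})$\\
$\|J\|\le\kappa$ (uniform nondegeneracy) & $\Theta(\kappa\,\eps^{-2}\delta^{-1})$ & $\Theta(\eps^{-3})$\\
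$J$ is also $\ell$-Lipschitz, $\kappa$ fixed & $\Theta(\eps^{-2}\min\{\ell,\delta^{-1}\})$ & $\Theta(\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds are the main contribution. They hold for all deterministic algorithms and for randomized algorithms with bounded queries. The hard instances have one linear equation and satisfy all assumptions of \cite{LSJ}. Under uniform nondegeneracy, exact feasibility costs $2^{\Omega(1/\eps)}$ calls.

\item \emph{Attainment.} One linearized augmented Lagrangian iteration attains all three bounds, without evaluating $J$. This part adapts known arguments.

\item \emph{Existence.} For semialgebraic constraints and almost every right-hand side, a locally Lipschitz dissolving field and a constraint dissolving mapping exist. No projective mapping is assumed, and a continuously differentiable one may fail to exist.
\end{itemize}

Section~\ref{sec:pre} relates dissolving fields to constraint dissolving mappings and fixes the oracle model. Section~\ref{sec:alg} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:semi} treats semialgebraic sets, and Section~\ref{sec:con} concludes.

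\section{Preliminaries}\label{sec:pre}

\subsection{Tools from variational analysis}

Norms are Euclidean or spectral, and $\nabla H$ is the Jacobian. We write $P_K(z)$ for the set of nearest points of $K$ to $z$. A vector $\nu$ is a regular normal to $K$ at $w$ if $\langle\nu,w'-w\rangle\le o(\|w'-w\|)$ for $w'\in K$. The limiting normal cone $\Nl_K(w)$ consists of all limits of regular normals at points of $K$ tending to $w$. If $w\in P_K(z)$, then $z-w\in\Nl_K(w)$. If $K$ is a $C^1$ submanifold, then $\Nl_K(w)$ is its normal space; see \cite[Chapter~6]{RW}. We set
\[
\F:=\{w\in K: H(w)=0\},\qquad K_\varrho:=\{w\in K:\|H(w)\|\le\varrho\}.
\]

\begin{definition}
A point $w\in K$ is \emph{$(\eps,\delta)$-stationary} for \eqref{eq:Ps} if $\|H(w)\|\le\delta$ and
\[
\xi\in\nabla f(w)+\nabla H(w)^\top\lambda+\Nl_K(w)
\quad\text{for some }\lambda\in\R^m\text{ and }\|\xi\|\le\eps .
\]
\end{definition}

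For $\eps=\delta=0$, this is M-stationarity.

\subsection{Dissolving fields}

We first recall \cite[Definition~2.4]{LSJ}.

\begin{definition}\label{def:cdm}
A $C^1$ mapping $\A$ is a \emph{constraint dissolving mapping} if there is a continuous $\mathcal R_\A:K\to\R^{n\times n}$ such that
\begin{enumerate}[(a)]
\item $\A(w)=w$, $\nabla H(w)\nabla\A(w)=0$ and $\mathcal R_\A(w)=0$ for all $w\in\F$;
\item $(\nabla\A(w)-I-\mathcal R_\A(w))^\top\Nl_K(w)=\{0\}$ for all $w$ in a neighborhood of $\F$ in $K$.
\end{enumerate}
We call $\A$ \emph{Lipschitz smooth} if $\nabla\A$ and $\mathcal R_\A$ are locally Lipschitz.
\end{definition}

\begin{definition}\label{def:field}
A \emph{dissolving field} on $V\subset K$ is a mapping $J:V\to\R^{n\times m}$ with
\begin{equation}\label{eq:field}
\nabla H(w)J(w)=I_m,\qquad J(w)^\top\Nl_K(w)=\{0\}\qquad\text{for all }w\in V.
\end{equation}
\end{definition}

By linear algebra, \eqref{eq:field} is solvable at $w$ if and only if $\nabla H(w)^\top\lambda\in\operatorname{Span}\Nl_K(w)$ implies $\lambda=0$. This is the nondegeneracy condition \cite[Assumption~3]{LSJ}, and a bound on $\|J\|$ is its uniform version. A projective mapping is a positive semidefinite matrix function $Q$ with $\operatorname{Null}Q(w)=\operatorname{Span}\Nl_K(w)$. Under nondegeneracy, it gives the dissolving field
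\begin{equation}\label{eq:JQ}
J=Q\nabla H^\top(\nabla H\,Q\nabla H^\top)^{-1}.
\end{equation}
The mapping of \cite{LSJ} is a regularized form of $w-J(w)H(w)$. The next result shows that every Lipschitz smooth constraint dissolving mapping contains such a field. Its proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:equiv}
Let $\nabla H$ be locally Lipschitz, and surjective at each point of $\F$. A Lipschitz smooth constraint dissolving mapping exists if and only if there is a locally Lipschitz dissolving field on a neighborhood of $\F$ in $K$.
\end{proposition}

\subsection{The oracle model}

Up to a scaling of $f$ and $H$, the following assumption only asks for a feasible start, an objective bounded below, and bounded Lipschitz derivatives.

\begin{assumption}\label{ass}
A point $w^0\in\F$ is given, $f(w^0)=0$, and $f\ge-1$ on $K$. On the convex hull of $K$, both $\nabla f$ and $\nabla H$ have norm at most $1$ and are $1$-Lipschitz.
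\end{assumption}

Let $\mathcal P(\kappa,\ell)$ be the class of instances, of any dimensions $n$ and $m$, that satisfy Assumption~\ref{ass} and have an $\ell$-Lipschitz dissolving field on $K_1$ with $\|J\|\le\kappa$. The class $\mathcal P(\kappa,\infty)$ requires no continuity of $J$, and $\mathcal P(\infty,\infty)$ requires no field at all.

An oracle call at $z\in\R^n$ returns either $(f,H,\nabla f,\nabla H)(z)$ or some point of $P_K(z)$. An algorithm chooses each query, and finally its output, as a function of the earlier answers. A randomized algorithm uses Borel functions of these answers and a random seed. We let $\mathcal C(\kappa,\ell;\eps,\delta)$ be the least $N$ such that some deterministic algorithm outputs an $(\eps,\delta)$-stationary point after at most $N$ calls, for every instance in $\mathcal P(\kappa,\ell)$ and every choice of nearest points by the oracle.

\section{Algorithm}\label{sec:alg}

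Let $L_\beta(w,\lambda):=f(w)+\langle\lambda,H(w)\rangle+\frac\beta2\|H(w)\|^2$.

\begin{algorithm}[H]
\caption{Linearized augmented Lagrangian method}\label{alg}
\KwIn{$w^0\in\F$, $\lambda^0=0$, $\beta\ge1$, $\sigma\in[0,1]$, tolerances $\eps$ and $\delta$.}
\For{$k=0,1,\dots$}{
Choose $w^{k+1}\in P_K\bigl(w^k-\frac1{6\beta}\nabla_wL_\beta(w^k,\lambda^k)\bigr)$ and set $d^k:=w^{k+1}-w^k$\;
Set $\xi^k:=\nabla_wL_\beta(w^{k+1},\lambda^k)-\nabla_wL_\beta(w^k,\lambda^k)-6\beta d^k$\;
\lIf{$\|\xi^k\|\le\eps$ and $\|H(w^{k+1})\|\le\delta$}{\Return $w^{k+1}$}
Set $\lambda^{k+1}:=\lambda^k+\sigma\beta H(w^{k+1})$\;
}
\end{algorithm}

\medskip
The projection step gives
\begin{equation}\label{eq:incl}
\xi^k\in\nabla f(w^{k+1})+\nabla H(w^{k+1})^\top\bigl(\lambda^k+\beta H(w^{k+1})\bigr)+\Nl_K(w^{k+1}),
\end{equation}
so the output is $(\eps,\delta)$-stationary.

\begin{remark}
For $\sigma=0$, Algorithm~\ref{alg} is the projected gradient method for the quadratic penalty function, and the rates below are the familiar ones \cite{SS,GG}. For $\sigma>0$, we show that $\lambda^k$ tracks the estimate $-J^\top\nabla f$. This estimate goes back to Fletcher \cite{Fle} and also motivates the construction in \cite{LSJ}. Small dual steps were used in \cite{HL}, and related fixed-penalty analyses appear in \cite{XW,LYCM}. We include the proof because we need the dependence on $\kappa$ and $\ell$ for an arbitrary closed set.
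\end{remark}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass} hold and $\|\lambda^k+\beta H(w^k)\|\le2\beta$. Then
\[
L_\beta(w^{k+1},\lambda^k)\le L_\beta(w^k,\lambda^k)-\beta\|d^k\|^2,\qquad \|\xi^k\|\le10\beta\|d^k\|.
\]
\end{lemma}

\begin{proof}
Put $\mu:=\lambda^k+\beta H(w^k)$ and $h:=H(w^{k+1})-H(w^k)$. Then $\|h\|\le\|d^k\|$ and $\|h-\nabla H(w^k)d^k\|\le\frac12\|d^k\|^2$. Hence
\begin{align*}
L_\beta(w^{k+1},\lambda^k)-L_\beta(w^k,\lambda^k)
&=f(w^{k+1})-f(w^k)+\langle\mu,h\rangle+\tfrac\beta2\|h\|^2\\
&\le\langle\nabla_wL_\beta(w^k,\lambda^k),d^k\rangle+\tfrac12(1+\|\mu\|+\beta)\|d^k\|^2 .
\end{align*}
Since $w^k\in K$, the inner product on the right is at most $-3\beta\|d^k\|^2$. As $1+\|\mu\|+\beta\le4\beta$, the first claim follows. The difference of gradients in $\xi^k$ has norm at most $(1+\|\mu\|+\beta)\|d^k\|$, which gives the second.
\end{proof}

\begin{theorem}\label{thm:upper}
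Let Assumption~\ref{ass} hold, $\eps\in(0,1]$ and $\delta,\varrho>0$. Algorithm~\ref{alg} stops within $\lceil400\beta\eps^{-2}\rceil$ iterations in each of the following cases.
\begin{enumerate}[(i)]
\item $\sigma=0$ and $\beta\ge2\delta^{-2}$.
\item There is a dissolving field on $K_\varrho$ with $\|J\|\le\kappa$, and $\sigma=0$, $\beta\ge\max\{2\varrho^{-2},2\kappa/\delta\}$.
\item There is an $\ell$-Lipschitz dissolving field on $K_\varrho$ with $\|J\|\le\kappa$, and
\[
\sigma=\frac1{1210\kappa^2},\qquad
\beta\ge\max\bigl\{1210\kappa(\kappa+\ell),\ 16\varrho^{-2},\ 4\kappa\eps/\delta\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We consider the infinite sequence obtained by ignoring the stopping test. If a field exists and $w^{k+1}\in K_\varrho$, multiplying \eqref{eq:incl} by $J(w^{k+1})^\top$ gives
\begin{equation}\label{eq:mult}
\lambda^k+\beta H(w^{k+1})=\Lambda(w^{k+1})+J(w^{k+1})^\top\xi^k,\qquad \Lambda:=-J^\top\nabla f .
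\end{equation}
Note that $\|\Lambda\|\le\kappa$ and that $\kappa\ge1$ by \eqref{eq:field}.

(i), (ii). Here $\lambda^k=0$. If $L_\beta(w^k,0)\le0$, then $\beta\|H(w^k)\|^2\le2$ and Lemma~\ref{lem:descent} applies. By induction this holds for all $k$, and $\sum_k\|\xi^k\|^2\le100\beta$. So $\|\xi^k\|\le\eps$ for some $k<\lceil100\beta\eps^{-2}\rceil$. In case (i), $\|H(w^{k+1})\|\le\sqrt{2/\beta}\le\delta$. In case (ii), $w^{k+1}\in K_\varrho$, and \eqref{eq:mult} gives $\|H(w^{k+1})\|\le2\kappa/\beta\le\delta$.

(iii). Define
\[
e^k:=\lambda^k-\Lambda(w^k),\qquad m_k:=\beta\|d^k\|,\qquad V_k:=\beta L_\beta(w^k,\lambda^k)+3\|e^k\|^2 .
\]
We show by induction that $w^k\in K_\varrho$ and $V_k\le3\kappa^2$. Both hold for $k=0$; assume them for some $k$. The identity
\[
\beta L_\beta(w,\lambda)=\beta f(w)+\tfrac12\|\lambda+\beta H(w)\|^2-\tfrac12\|\lambda\|^2
\]
and the bound $\frac12\|\lambda^k\|^2\le\|e^k\|^2+\kappa^2$ give
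\begin{equation}\label{eq:Vlow}
V_k\ge-\beta-\kappa^2+2\|e^k\|^2 .
\end{equation}
Thus $\|\lambda^k\|^2\le\beta+6\kappa^2\le2\beta$. By the same identity, every $w\in K$ with $L_\beta(w,\lambda^k)\le L_\beta(w^k,\lambda^k)$ satisfies $\|\lambda^k+\beta H(w)\|^2\le5\beta$, and hence $\|H(w)\|\le4/\sqrt\beta\le\varrho$. Taking $w=w^k$ shows that Lemma~\ref{lem:descent} applies. Taking $w=w^{k+1}$ then shows that $w^{k+1}\in K_\varrho$.

The mapping $\Lambda$ is $(\kappa+\ell)$-Lipschitz, so $\Delta:=\Lambda(w^{k+1})-\Lambda(w^k)$ satisfies $\|\Delta\|\le\sigma\kappa m_k$. Also $\|J(w^{k+1})^\top\xi^k\|\le10\kappa m_k$. By \eqref{eq:mult},
\[
\beta H(w^{k+1})=-e^k+\Delta+J(w^{k+1})^\top\xi^k,\qquad
e^{k+1}=(1-\sigma)(e^k-\Delta)+\sigma J(w^{k+1})^\top\xi^k .
\]
Using the convexity of the square for the second relation, we obtain
\begin{equation}\label{eq:track}
\beta\|H(w^{k+1})\|\le\|e^k\|+11\kappa m_k,\qquad
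\|e^{k+1}\|^2\le(1-\sigma)\|e^k\|^2+121\sigma\kappa^2m_k^2 .
\end{equation}
The dual step increases $\beta L_\beta$ by $\sigma\|\beta H(w^{k+1})\|^2$. Therefore
\[
V_{k+1}-V_k\le-m_k^2+\sigma(2\|e^k\|^2+242\kappa^2m_k^2)-3\sigma\|e^k\|^2+363\sigma\kappa^2m_k^2
=-\tfrac12m_k^2-\sigma\|e^k\|^2,
\]
which completes the induction.

By \eqref{eq:Vlow}, $\sum_k(\frac12m_k^2+\sigma\|e^k\|^2)\le2\beta$. So some $k<\lceil400\beta\eps^{-2}\rceil$ has $m_k\le\eps/10$ and $\|e^k\|\le2.5\kappa\eps$. For this $k$ we have $\|\xi^k\|\le\eps$, and \eqref{eq:track} gives $\|H(w^{k+1})\|\le4\kappa\eps/\beta\le\delta$.
\end{proof}

\section{Lower bounds for nonconvex sets}\label{sec:lower}

We construct a surface in variables $(u,y,t)$, on which the height $t$ is to be maximized subject to $u=0$. The feasible set is a slowly rising curve that turns $T$ times into a new direction. A projection from far away could skip many of these turns. To prevent this, we bend the surface upward in $u$, so that height is always cheaper to gain by increasing $|u|$ than by entering unseen directions. This has to hold at every distance, while the slope in $u$ stays bounded. We achieve it by placing the turns on a Cantor set.

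Hiding successive directions by a rotation is a standard device \cite{NY,WS,CDHS}. The new part is a set whose exact global projection reveals at most two directions per call.

Throughout this section we fix
\begin{equation}\label{eq:par}
0<\eps\le\tfrac1{1200},\qquad \alpha\ge1,\qquad B\ge20\alpha^2,\qquad
\theta:=2\eps,\qquad S:=\tfrac1{4\theta},\qquad \eta:=300\theta\le\tfrac12 .
\end{equation}
Let $q\ge1$ be the largest integer with $q\eta\le\frac12$ and $2^q\le B/(768\theta^2)$. Then
\begin{equation}\label{eq:T}
T:=2^q\ge\frac12\min\Bigl\{\frac{B}{3072\,\eps^2},\ 2^{1/(1200\eps)}\Bigr\}.
\end{equation}
We also fix a nondecreasing $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$.

\subsection{A curve with straight pieces at every scale}

Starting from $[0,S]$, repeatedly remove from each remaining interval its open middle part of relative length $\eta$. After $q$ rounds, $T$ intervals remain, each of length
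\begin{equation}\label{eq:a}
a:=\frac{S(1-\eta)^q}{T}\ge\frac S{2T}\ge\frac{96\theta}{B}.
\end{equation}
We call their left endpoints $0=\tau_1<\dots<\tau_T<S$ the \emph{nodes}. They satisfy $\tau_{i+1}-\tau_i\ge a$. An interval is \emph{free} if its interior contains no node.

Let $\chi_i(\tau):=\chi((\tau-\tau_i)/a)$ for $1\le i\le T$, and let $\chi_0:=1$ and $\chi_{T+1}:=0$. Then $\chi_i\ge\chi_{i+1}$. Define $\gamma=(\gamma_0,\dots,\gamma_T):\R\to\R^{T+1}$ by
\[
\gamma_i(\tau):=\int_0^\tau(\chi_i-\chi_{i+1}).
\]
The following properties are immediate.
\begin{enumerate}[(G1)]
\item Each $\gamma_i$ is smooth and nondecreasing, and $\sum_i\gamma_i(\tau)=\tau$. In particular, $\|\gamma'\|\le1$.
\item For $i\ge1$, $\gamma_i$ vanishes on $(-\infty,\tau_i]$. For $i\le T-2$, it is constant on $[\tau_{i+2},\infty)$.
\item At most two coordinates of $\gamma$ vary on a free interval.
\end{enumerate}
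For $\tau'\le\tau$, we abbreviate $E:=\|\gamma(\tau)-\gamma(\tau')\|$.

\begin{lemma}\label{lem:curve}
\begin{enumerate}[(i)]
\item Every compact interval $I$ contains a free interval of length $25\theta|I|$.
\item If $[\tau',\tau]$ contains a free interval of length $h$, then $E\ge h/2$. In particular, we always have $\theta(\tau-\tau')\le2E/25$.
\item If $\tau'$ is a node and $\tau-\tau'\ge a$, then $E^2\ge a(\tau-\tau')/4$. In particular, $E\ge a/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Note that $25\theta=\eta/12<1/3$. We may assume that $|I|>0$ and that the middle third of $I$ contains a node. Continue the removal process indefinitely; no node is ever removed. Let $I'$ be the first interval of the process that contains this node and has length at most $|I|/3$. Then $I'\subset I$. If $I'=[0,S]$, one component of $I\setminus I'$ is free and has length at least $|I|/3$. Otherwise, the predecessor of $I'$ is longer than $|I|/3$, so $|I'|\ge\frac{1-\eta}2\cdot\frac{|I|}3\ge|I|/12$. The part removed from $I'$ is then free and has length at least $\eta|I|/12$.

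(ii) On the free interval, at most two coordinates increase, by a total of $h$. So one of them increases by at least $h/2$, and the first claim follows from monotonicity. The second follows from (i).

(iii) By (G2), at most $2+(\tau-\tau')/a\le4(\tau-\tau')/a$ coordinates vary on $[\tau',\tau]$. Their increments sum to $\tau-\tau'$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

For each $r>0$, we now approximate $\theta\tau$ by a staircase that rises only at the far ends of free intervals. For $k\in\mathbb Z$, choose a free interval $[c_k,c_k+25r]$ inside $I_k:=[kr/\theta,(k+1)r/\theta]$, and set
\[
\phi_r(\tau):=kr+r\,\chi\Bigl(\frac{\tau-c_k-24r}{r}\Bigr)\qquad\text{for }\tau\in I_k .
\]
This function is smooth, with $0\le\phi_r'\le2$ and $|\phi_r(\tau)-\theta\tau|\le r$. Its derivative vanishes outside the \emph{ramps} $[c_k+24r,c_k+25r]$.

\begin{lemma}\label{lem:stair}
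Let $\tau'\le\tau$ and $\Gamma:=\phi_r(\tau)-\phi_r(\tau')$. Then $\Gamma\le8E$. If $\tau'$ is a node, then
\[
\Gamma\le\min\Bigl\{\frac E4,\ \frac{E^2}{48r}\Bigr\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:curve}(ii),
\begin{equation}\label{eq:Gamma}
\Gamma\le\theta(\tau-\tau')+2r\le\tfrac2{25}E+2r .
\end{equation}
This gives $\Gamma\le8E$ if $E\ge r/2$. If $E<r/2$, then $[\tau',\tau]$ contains no whole ramp. It therefore meets at most two ramps, each in a free interval of length at most $2E$. Again $\Gamma\le8E$.

Now let $\tau'$ be a node and $\Gamma>0$. For some $k$, we have $\tau>c_k+24r$ and $\tau'<c_k+25r$. Since $[c_k,c_k+25r]$ is free, $\tau'\le c_k$. So $[\tau',\tau]$ contains a free interval of length $24r$, and $E\ge12r$. By \eqref{eq:Gamma}, $\Gamma\le(\frac2{25}+\frac16)E\le E/4\le E^2/(48r)$.
\end{proof}

\subsection{The surface}

Let $r_0:=\alpha^2/B\le1/20$ and $r_j:=2^jr_0$. Put $\varphi_0(\tau):=\theta\tau$ and $\varphi_j:=\phi_{r_j}$ for $j\ge1$. We interpolate between these functions by
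\[
p(v,\tau):=\varphi_0(\tau)+\sum_{j\ge0}\chi\Bigl(\frac{|v|}{r_j}-1\Bigr)\bigl(\varphi_{j+1}(\tau)-\varphi_j(\tau)\bigr).
\]
For $|v|\le r_0$, we have $p=\theta\tau$. For $r_j\le|v|\le r_{j+1}$, the function $p(v,\cdot)$ is a convex combination of $\varphi_j$ and $\varphi_{j+1}$, which differ by at most $3r_j$. Hence $p$ is smooth, even in $v$ and nondecreasing in $\tau$, and
\begin{equation}\label{eq:pv}
|\partial_vp|\le6,\qquad |\partial_v^2p|\le3\|\chi''\|_\infty/r_0 .
\end{equation}
Next, let
\[
\psi(v):=\sqrt{r_0^2+v^2}-r_0,\qquad
\Psi(v,\tau):=p(v,\tau)+10\psi(v),\qquad
\zeta(t):=\int_0^t\bigl(1-\chi(2t'-1)\bigr)\,dt' .
\]
Then $\zeta(t)=t$ for $t\le\frac12$, and $\zeta\le1$, $0\le\zeta'\le1$, $|\zeta''|\le4$. The height function of the surface is
\[
g(u,\tau):=\zeta\bigl(\Psi(\alpha u,\tau)\bigr).
\]

Let $U=(U_0,\dots,U_T)\in\R^{(n-2)\times(T+1)}$ have orthonormal columns. With $w=(u,y,t)\in\R\times\R^{n-2}\times\R$, define
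\[
\Phi_U(u,\tau):=\bigl(u,\ U\gamma(\tau),\ g(u,\tau)\bigr),\qquad D_U:=\Phi_U(\R^2).
\]
The hard instance is
\begin{equation}\label{eq:hard}
\min\ f(w):=-t\quad\text{s.t.}\quad H(w):=u=0,\quad w\in K:=D_U,\qquad\text{with }w^0:=0 .
\end{equation}

\begin{proposition}\label{prop:instance}
There is an absolute constant $L_0$ with the following properties.
\begin{enumerate}[(i)]
\item $D_U$ is a closed two-dimensional $C^\infty$ submanifold, and \eqref{eq:hard} satisfies Assumption~\ref{ass}.
\item On all of $D_U$, there is an $L_0B$-Lipschitz dissolving field with $\|J\|\le17\alpha$.
\item No point $\Phi_U(u,\tau)$ with $\tau\le S$ is $(\eps,\alpha/B)$-stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By (G1), the linear map $\pi(u,y,t):=(u,\sum_i\langle U_i,y\rangle)$ is a left inverse of $\Phi_U$. So $\Phi_U$ is a smooth embedding, and its image $\{w:\Phi_U(\pi w)=w\}$ is closed. Moreover, $\Phi_U(0,0)=0$ and $g\le1$.

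(ii) The tangent field $J:=\partial_u\Phi_U=(1,0,\partial_ug)$ satisfies \eqref{eq:field}. We have $\partial_ug=\alpha\,\zeta'(\Psi)\,\partial_v\Psi$ and $|\partial_v\Psi|\le16$, so $\|J\|\le17\alpha$. By \eqref{eq:pv} and $|\psi''|\le1/r_0$,
\[
|\partial_u^2g|\le\alpha^2\Bigl(4\cdot16^2+\frac{3\|\chi''\|_\infty+10}{r_0}\Bigr).
\]
By Lemmas~\ref{lem:curve}(ii) and~\ref{lem:stair}, each $\varphi_j$ changes by at most $8E$ between $\tau'$ and $\tau$. For fixed $v$, therefore, $\Psi$ changes by at most $8E$ and $\partial_v\Psi$ by at most $32E/r_0$. Hence
\[
|\partial_ug(u,\tau)-\partial_ug(u,\tau')|\le\alpha\Bigl(4\cdot8\cdot16+\frac{32}{r_0}\Bigr)E .
\]
Both coefficients are at most an absolute constant times $\alpha^2/r_0=B$. Since $|u-u'|$ and $E$ are each at most $\|\Phi_U(u,\tau)-\Phi_U(u',\tau')\|$, the claim follows.

(iii) Let $|u|\le\alpha/B$ and $\tau\le S$. Then $|\alpha u|\le r_0$ and
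\[
\Psi(\alpha u,\tau)=\theta\tau+10\psi(\alpha u)\le\tfrac14+10(\sqrt2-1)r_0<\tfrac12 .
\]
Thus $\partial_\tau\Phi_U=(0,U\gamma'(\tau),\theta)$. This tangent vector has norm less than $2$. Its inner product with any $\xi\in\nabla f+\nabla H^\top\R+\Nl_{D_U}$ equals $-\theta$. So $\|\xi\|>\theta/2=\eps$.
\end{proof}

\subsection{Projections onto the surface}

The next lemma shows that height gained along the curve after a node can be gained more cheaply by increasing $u$.

\begin{lemma}\label{lem:exchange}
Let $\tau'$ be a node, $\tau\ge\tau'+a$ and $u\ge0$. Then there is $u'\ge u$ with
\[
g(u',\tau')=g(u,\tau)\qquad\text{and}\qquad u'^2-u^2\le E^2/2 .
\]
\end{lemma}

\begin{proof}
Put $v:=\alpha u$, $\hat v:=(v^2+\alpha^2E^2/2)^{1/2}$ and $\omega:=(r_0^2+v^2)^{1/2}$, and let
\[
M:=\min\Bigl\{\frac E4,\ \frac{\alpha^2E^2}{8\omega}\Bigr\}.
\]
On $[0,r_0]$ we have $\partial_vp=0$, and on $[r_0,\infty)$ we have $9\psi'\ge9/\sqrt2>6$. By \eqref{eq:pv}, the function $\Psi(\cdot,\tau')-\psi$ is therefore nondecreasing on $[0,\infty)$. Using $\alpha\ge1$, we get
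\begin{equation}\label{eq:gainu}
\Psi(\hat v,\tau')-\Psi(v,\tau')\ge\psi(\hat v)-\psi(v)\ge\frac{\alpha^2E^2/2}{2\omega+\alpha E}\ge M .
\end{equation}

The function $p(v,\cdot)$ is a convex combination of functions $\varphi_j$ with $v\le2r_j$. For these indices, $\omega\le3r_j$. If $j\ge1$, Lemma~\ref{lem:stair} gives
\[
\varphi_j(\tau)-\varphi_j(\tau')\le\min\Bigl\{\frac E4,\ \frac{E^2}{16\omega}\Bigr\}\le M .
\]
If $j=0$, Lemma~\ref{lem:curve}(ii) gives $\theta(\tau-\tau')\le E/4$. Moreover, Lemma~\ref{lem:curve}(iii) and \eqref{eq:a} give
\[
\theta(\tau-\tau')\le\frac{4\theta E^2}{a}\le\frac{BE^2}{24}=\frac{\alpha^2E^2}{24r_0}\le\frac{\alpha^2E^2}{8\omega}.
\]
Thus $0\le\Psi(v,\tau)-\Psi(v,\tau')\le M$. By \eqref{eq:gainu} and continuity, $\Psi(v',\tau')=\Psi(v,\tau)$ for some $v'\in[v,\hat v]$. We take $u':=v'/\alpha$.
\end{proof}

\begin{proposition}\label{prop:chain}
Let $0\le k\le T-3$, and let $z=(\bar u,\bar y,\bar t)\in\R^n$ satisfy
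\[
\sum_{i>k}\langle U_i,\bar y\rangle^2\le\frac{a^2}{100}.
\]
Then every $\Phi_U(u,\tau)\in P_{D_U}(z)$ has $\tau<\tau_{k+3}$.
\end{proposition}

\begin{proof}
Since $g$ is even in $u$, we may assume that $\bar u\ge0$. If $u<0$, then $\Phi_U(-u,\tau)$ is also a nearest point, so we may assume that $u\ge0$ as well.

Suppose that $\tau\ge\tau_{k+3}$. Put $\tau':=\tau_{k+2}$ and take $u'$ from Lemma~\ref{lem:exchange}. The points $\Phi_U(u',\tau')$ and $\Phi_U(u,\tau)$ have the same last coordinate. For the first coordinate,
\[
(u'-\bar u)^2-(u-\bar u)^2=u'^2-u^2-2\bar u(u'-u)\le E^2/2 .
\]
By (G1) and (G2), the vector $\gamma(\tau)-\gamma(\tau')$ is nonnegative and supported on indices $i>k$. For these indices, $\gamma_i(\tau')\ge0$. Since $E\ge a/2$, we obtain
\begin{align*}
\|U\gamma(\tau)-\bar y\|^2-\|U\gamma(\tau')-\bar y\|^2
&=E^2+2\langle\gamma(\tau)-\gamma(\tau'),\ \gamma(\tau')-U^\top\bar y\rangle\\
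&\ge E^2-\tfrac15aE\ge\tfrac35E^2 .
\end{align*}
So $\Phi_U(u',\tau')$ is strictly closer to $z$ than $\Phi_U(u,\tau)$, a contradiction.
\end{proof}

\subsection{The complexity of the problem}

In the next theorem, the algorithm may know everything about \eqref{eq:hard} except $U$. In particular, only projections carry information. The oracle returns the lexicographically smallest nearest point.

\begin{theorem}\label{thm:lower}
Let \eqref{eq:par} hold, and consider an algorithm that makes $N\le T/2-2$ projection calls.
\begin{enumerate}[(i)]
\item If the algorithm is deterministic and $n\ge2T+2$, then for some $U$ its output is not $(\eps,\alpha/B)$-stationary for \eqref{eq:hard}.
\item Suppose that it is randomized, that its queries and its output have norm at most $R>0$, and that $n\ge T+2+300T^2R^2/a^2$. Then for some $U$ its output is $(\eps,\alpha/B)$-stationary with probability at most $1/3$.
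\end{enumerate}
Both statements remain true if each call also reveals the germ of $D_U$ at the returned point.
\end{theorem}

\begin{proof}
We strengthen the oracle by letting the $j$th call also reveal $U_0,\dots,U_{2j}$. Let
\[
D_U^j:=\{\Phi_U(u,\tau):\tau\le\tau_{2j+1}\}.
\]
By (G2), this closed set depends only on $U_0,\dots,U_{2j}$. Consider the simulated run in which the $j$th call projects onto $D_U^j$ instead of $D_U$. Denote its queries by $z^j=(\bar u^j,\bar y^j,\bar t^j)$ for $j\le N$, and its output by $z^{N+1}$. Then $z^j$ depends only on the seed and on $U_0,\dots,U_{2j-2}$. Suppose that
\begin{equation}\label{eq:good}
\sum_{i>2j-2}\langle U_i,\bar y^j\rangle^2\le\frac{a^2}{100}\qquad\text{for }j=1,\dots,N+1 .
\end{equation}
Since $2N+3\le T$, Proposition~\ref{prop:chain} applies with $k=2j-2$. It shows that all points of $P_{D_U}(z^j)$ have $\tau<\tau_{2j+1}$. Hence $P_{D_U}(z^j)=P_{D_U^j}(z^j)$, and the simulated run is the true run. As $\pi$ is continuous, $D_U$ and $D_U^j$ also coincide near the returned point. So the revealed columns determine the germ of $D_U$ there.

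If the output lies in $D_U$, it is its own projection, and so it has $\tau<\tau_{2N+3}<S$. By Proposition~\ref{prop:instance}(iii), it is not $(\eps,\alpha/B)$-stationary. It remains to arrange \eqref{eq:good}.

(i) Choose any unit vector $U_0$. After the $j$th query, choose orthonormal $U_{2j-1},U_{2j}$ orthogonal to all earlier columns and to $\bar y^1,\dots,\bar y^j$. After the output, choose the remaining columns in the same way, orthogonal to $\bar y^1,\dots,\bar y^{N+1}$. This is possible because $n-2\ge T+N+2$. All sums in \eqref{eq:good} then vanish.

(ii) Draw $U$ uniformly among matrices with orthonormal columns, independently of the seed. Condition on the seed and on $U_0,\dots,U_{2j-2}$. Each later column is then uniform on the unit sphere of a subspace of dimension at least $n-2-T$. So the $j$th sum in \eqref{eq:good} has conditional expectation at most $TR^2/(n-2-T)$. By Markov's inequality and a union bound, \eqref{eq:good} fails with probability at most
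\[
\frac{100\,T^2R^2}{a^2(n-2-T)}\le\frac13 .
\]
By Fubini's theorem, some fixed $U$ has the stated property.
\end{proof}

Combining the upper and lower bounds gives the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0,\ell_0>0$ such that the following holds whenever $0<\eps\le\eps_0$ and $2^{-1/(4800\eps)}\le\delta\le1/20$.
\begin{enumerate}[(i)]
\item $\mathcal C(\infty,\infty;\eps,\delta)=\Theta(\eps^{-2}\delta^{-2})$.
\item If $17\le\kappa\le1/\delta$, then $\mathcal C(\kappa,\infty;\eps,\delta)=\Theta(\kappa\,\eps^{-2}\delta^{-1})$.
\item If $17\le\kappa<\infty$, $\ell\ge\ell_0$ and $\delta\ge\eps$, then $\mathcal C(\kappa,\ell;\eps,\delta)=\Theta(\eps^{-2}\min\{\ell,\delta^{-1}\})$.
\end{enumerate}
The implied constants are absolute, except that the upper one in \textup{(iii)} depends on $\kappa$. For exact feasibility,
\begin{equation}\label{eq:exact}
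\mathcal C(17,\infty;\eps,0)\ge\tfrac14\,2^{1/(1200\eps)}-1 .
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $\varrho=1$. In (iii), we use the better of its cases (ii) and (iii).

For the lower bounds, let $\ell_0:=20L_0$ and
\[
B:=\min\Bigl\{\frac{\ell}{L_0},\ \frac{\kappa}{17\delta},\ \frac1{20\delta^2}\Bigr\}\ge20,\qquad
\alpha:=\max\{1,B\delta\}.
\]
Then $B\ge20\alpha^2$, $17\alpha\le\kappa$, $L_0B\le\ell$ and $\alpha/B\ge\delta$. By Proposition~\ref{prop:instance}, the instances \eqref{eq:hard} belong to $\mathcal P(\kappa,\ell)$. Theorem~\ref{thm:lower}(i) gives $\mathcal C(\kappa,\ell;\eps,\delta)\ge T/2-1$.

We have $B\le\delta^{-2}\le2^{1/(2400\eps)}$, and $\eps^{-2}\le2^{1/(2400\eps)}$ if $\eps_0$ is small. So \eqref{eq:T} yields $T\ge B/(6144\eps^2)$. In the three cases, $B$ is at least $\delta^{-2}/20$, $\kappa/(20\delta)$ and $\min\{\ell/L_0,\delta^{-1}\}$, respectively. Finally, \eqref{eq:exact} follows by taking $\alpha=1$ and $B$ so large that the second term attains the minimum in \eqref{eq:T}.
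\end{proof}

\begin{remark}
(i) The instances \eqref{eq:hard}, read as \eqref{eq:P} with $C=\{0\}$, satisfy Assumptions~1--3 of \cite{LSJ}. Nondegeneracy holds everywhere by Proposition~\ref{prop:instance}(ii), and it implies their asymptotic regularity condition. A smooth projective mapping is given near $D_U$ by the tangent projector at the nearest point. This mapping and its derivatives are determined by the germs of $D_U$. So Theorem~\ref{thm:lower} applies to their method with this mapping. It also applies to the methods of \cite{JKMW,KL} with projection-based subproblem solvers, and to any splitting method that additionally projects onto the hyperplane $u=0$.

(ii) No smooth reformulation avoids the bound. Suppose that a deterministic procedure replaces each instance in $\mathcal P(17,\infty)$ by $\min_Kh$, where $\nabla h$ is $L$-Lipschitz with $L\ge1$ and $h(w^0)-\inf_Kh=O(1)$. Suppose also that one gradient of $h$ costs $M\ge1$ oracle calls, and that $\eps$-stationary points of $h$ on $K$ are $(O(\eps),O(\eps))$-stationary for \eqref{eq:Ps}. The projected gradient method then succeeds with $O(LM\eps^{-2})$ calls, so $LM=\Omega(1/\eps)$. The quadratic penalty already has this cost.

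(iii) A field with $\|J\|\le\kappa$ gives $\|\nabla H^\top H+\nu\|\ge\|H\|/\kappa$ for all $\nu\in\Nl_K$. This is the regularity condition of \cite{ZLLX}, under which one equation over a convex set costs $\widetilde O(\eps^{-2})$ projections. Over a nonconvex set it costs $\Theta(\eps^{-3})$.
\end{remark}

\section{Existence of constraint dissolving mappings for semialgebraic sets}\label{sec:semi}

By Theorem~\ref{thm:main}, the advantage over the quadratic penalty depends on a Lipschitz dissolving field. In \cite{XTWT,JLSS,LSJ}, such fields come from \eqref{eq:JQ}, with $Q$ found separately for each set. The following example, based on Whitney's family of four lines \cite{Whi}, shows that the $C^1$ projective mapping assumed in \cite{LSJ} need not exist for an algebraic set.

\begin{example}\label{ex}
Let $D=\{x\in\R^3:x_1x_2(x_2-x_1)(x_2-x_3x_1)=0\}$ and $H(x)=x_3-b$, where $b>1$. In the region $x_3>1$, the set $D$ consists of four smooth sheets that meet only along the $x_3$-axis. On this axis, the limiting normals span $\R^2\times\{0\}$. So nondegeneracy holds throughout the region.

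Suppose that $D$ has a $C^1$ projective mapping. Then \eqref{eq:JQ} gives a $C^1$ vector field $(J_1,J_2,1)$ near $\bar x=(0,0,b)$ that is tangent to each sheet. Tangency to $\{x_1=0\}$, $\{x_2=0\}$ and $\{x_2=x_1\}$ gives
\[
\partial_2J_1(\bar x)=\partial_1J_2(\bar x)=0,\qquad \partial_1J_1(\bar x)=\partial_2J_2(\bar x)=:\mu .
\]
On the fourth sheet, $J_2=x_3J_1+x_1$. Differentiating at $\bar x$ in the direction $(1,b,0)$ gives $b\mu=b\mu+1$, which is impossible.
\end{example}

Lipschitz regularity, on the other hand, is generic. We use the stratifications introduced by Mostowski \cite{Mos}. Their existence for subanalytic sets and their characterization by vector fields are due to Parusi\'nski \cite{Par}. The version with semialgebraic strata is contained in \cite{NV}.

\begin{theorem}[\cite{Par,NV}]\label{thm:strat}
Every compact semialgebraic set $X\subset\R^n$ has a filtration
\[
\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X
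\]
by closed semialgebraic sets with the following properties.
\begin{enumerate}[(a)]
\item Each stratum $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold.
\item If $X^{j-1}\subset W\subset X^j$, then every Lipschitz vector field on $W$ that is tangent to the strata extends to a Lipschitz vector field on $X^j$ that is tangent to the strata.
\end{enumerate}
\end{theorem}

Generic nondegeneracy is known in the semialgebraic setting; see \cite{DIL} and \cite[Proposition~2.17]{XTWT}. The point of the next theorem is the regularity of the field across the singularities of $K$.

\begin{theorem}\label{thm:exist}
Let $K\subset\R^n$ be closed and semialgebraic, and let $H:\R^n\to\R^m$ be semialgebraic with a locally Lipschitz Jacobian. For almost every $b\in\R^m$, the constraints $H(w)=b$, $w\in K$ admit a locally Lipschitz dissolving field on a neighborhood in $K$ of their feasible set. They also admit a Lipschitz smooth constraint dissolving mapping.
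\end{theorem}

\begin{proof}
For each integer $R\ge1$, apply Theorem~\ref{thm:strat} to $X_R:=\{w\in K:\|w\|\le R\}$. Let $\Sigma$ be the set of critical values of the restrictions of $H$ to the strata of all the sets $X_R$. Each stratum is a finite union of $C^\infty$ submanifolds on which $H$ is $C^\infty$ \cite{BCR}. A critical point on a stratum is also critical on the piece that contains it. By Sard's theorem, $\Sigma$ is a null set.

Let $b\notin\Sigma$, let $\bar w\in K$ satisfy $H(\bar w)=b$, and take $X=X_R$ with $R>\|\bar w\|$. Suppose that $\bar w\in X^j\setminus X^{j-1}$. Since $b$ is not a critical value, there are vectors $v_1,\dots,v_m$ tangent to this stratum at $\bar w$ such that $\nabla H(\bar w)(v_1,\dots,v_m)=I_m$.

Define $V_i:=0$ on $X^{j-1}$ and $V_i(\bar w):=v_i$. This field is Lipschitz, because $X^{j-1}$ is closed and does not contain $\bar w$. By Theorem~\ref{thm:strat}(b), it extends successively to $X^j,X^{j+1},\dots,X$, remaining Lipschitz and tangent to the strata.

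At each $w\in X$, the vector $V_i(w)$ is tangent to a submanifold contained in $K$. It is therefore orthogonal to all regular normals to $K$ at $w$. By continuity, it is orthogonal to $\Nl_K(w)$ whenever $\|w\|<R$. With $V:=(V_1,\dots,V_m)$, the mapping $V(\nabla H\,V)^{-1}$ is thus a Lipschitz dissolving field near $\bar w$.

The conditions \eqref{eq:field} are preserved under convex combinations. So a smooth partition of unity joins these local fields into one on a neighborhood of the feasible set. The last assertion follows from Proposition~\ref{prop:equiv}.
\end{proof}

The proof does not provide a formula for $J$, but Algorithm~\ref{alg} does not need one.

\begin{corollary}
Let $D$, $C$ and $G$ be semialgebraic, with $D$ compact and $\nabla G$ locally Lipschitz. For almost every $b$, the following holds for every $f$ with a locally Lipschitz gradient and every feasible starting point. Applied to the slack form of \eqref{eq:P} with the constraint $G(x)-b\in C$, after a constant scaling and with suitable $\beta$ and $\sigma$ independent of $\eps$, Algorithm~\ref{alg} finds an $(\eps,\eps)$-stationary point in $O(\eps^{-2})$ iterations.
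\end{corollary}

\begin{proof}
Let $K=D\times C$ and $H(x,s)=G(x)-s-b$. The sets $K_\varrho$ are compact and decrease to $\F$ as $\varrho\downarrow0$. So for small $\varrho$, the field from Theorem~\ref{thm:exist} is defined, bounded and Lipschitz on $K_\varrho$. Since $D$ is compact, Assumption~\ref{ass} holds after we subtract $f(w^0)$ from $f$ and multiply $f$ and $H$ by a small positive constant. Now apply Theorem~\ref{thm:upper}(iii).
\end{proof}

\section{Conclusion}\label{sec:con}

The oracle complexity of optimization over a nonconvex set is $\Theta(\eps^{-4})$, $\Theta(\eps^{-3})$ or $\Theta(\eps^{-2})$, according to whether the dissolving field is unrestricted, bounded, or bounded and Lipschitz. Nondegeneracy alone gives no method an advantage over the quadratic penalty. The additional Lipschitz property is equivalent, locally, to the existence of a Lipschitz smooth constraint dissolving mapping. It holds for semialgebraic constraints with a generic right-hand side.

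The lower bounds concern sets known only through an oracle, in a dimension that grows with the accuracy. They do not settle the complexity for a fixed explicit set, such as a complementarity set, at a degenerate right-hand side. In the Lipschitz class, the optimal dependence on $\kappa$, and on $\delta$ when $\delta\ll\eps$, also remains open.

\appendix
\section{Proof of Proposition~\ref{prop:equiv}}\label{app}

\begin{proof}
Let $\A$ be a Lipschitz smooth constraint dissolving mapping, and put $W:=I+\mathcal R_\A-\nabla\A$. By Definition~\ref{def:cdm}, $W^\top\Nl_K=\{0\}$ near $\F$, and $\nabla H\,W=\nabla H$ on $\F$. Hence $\nabla H\,W\nabla H^\top$ is invertible near $\F$, and
\[
J:=W\nabla H^\top(\nabla H\,W\nabla H^\top)^{-1}
\]
is a locally Lipschitz dissolving field there.

Conversely, let $J$ be such a field. After multiplication by a smooth cutoff that equals $1$ near $\F$, we may assume that $J$ is locally Lipschitz on all of $K$. Put $M:=I-J\nabla H$, and let $Z\subset\F$ be compact. Since $H$ vanishes on $Z$ and $\nabla H$ is locally Lipschitz, there is $c$ such that, for all $w,w'\in Z$,
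\[
\|M(w')-M(w)\|\le c\|w'-w\|,\qquad
\|w'-w-M(w)(w'-w)\|\le c\|w'-w\|^2 .
\]
These are the hypotheses of the $C^{1,1}$ Whitney extension theorem \cite[Chapter~VI, Theorem~4]{Ste}. It provides a mapping $\A_Z:\R^n\to\R^n$ with a Lipschitz Jacobian such that $\A_Z(w)=w$ and $\nabla\A_Z(w)=M(w)$ on $Z$.

Take a locally finite smooth partition of unity $\{\omega_i\}$ of $\R^n$ with compact supports. Let $Z_i:=\F\cap\operatorname{supp}\omega_i$ and $\A:=\sum_i\omega_i\A_{Z_i}$, where $\A_\emptyset$ is the identity. Since $\sum_i\nabla\omega_i=0$, we have $\A(w)=w$ and $\nabla\A(w)=M(w)$ on $\F$. The mapping $\mathcal R_\A:=\nabla\A-M$ is locally Lipschitz on $K$ and vanishes on $\F$. By \eqref{eq:field}, $\nabla H\,\nabla\A=\nabla H\,M=0$ on $\F$. Finally, near $\F$,
\[
(\nabla\A-I-\mathcal R_\A)^\top\Nl_K=-\nabla H^\top J^\top\Nl_K=\{0\}.\qedhere
\]
\end{proof}

\end{document}
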